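# Reliable Routing on Arbitrary Graphs with Thompson Sampling: Freezing Barriers and Failure Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

A route succeeds only when all of its links do, so Thompson sampling (TS) for reliable routing multiplies many posterior samples. Route-Calibrated TS (RC-TS) offsets the resulting pessimism with a $\mathrm{Beta}(1,\lambda/H)$ prior, where $H$ bounds route length. Against a single competitor, its discovery time is independent of route length. Multiple adaptive competitors and cumulative regret on general graphs were left open, and we resolve both questions. First, RC-TS can fail. On acyclic graphs with $O(m)$ edges and a constant gap, its expected discovery time is $\exp(\Omega(m))$, and its worst-case regret is $T^{1-o(1)}$. Second, a different prior succeeds on every graph. With the improper conjugate prior $\mathrm{Beta}(1+A,-A)$ and suitable $A$, TS discovers a target family of margin $\Gamma$ in $\tilde O(d_0/\Gamma^2)$ expected rounds, where $d_0$ counts only the edges of competing routes. With $A$ tuned to the horizon, its regret on $d$ edges is at most $20\sqrt{dT\log T}$. Both bounds hold under semi-bandit and cascade feedback, do not involve route length, and are optimal up to logarithmic factors. A parameter-free schedule for $A$ attains both rates.

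## 1 Introduction

In reliable routing, a learner repeatedly chooses a path whose links have unknown success probabilities. Component-wise TS draws one posterior sample per link and selects the path with the largest product. Under uniform priors this product is tiny on long unexplored paths, which can go untried for factorially many rounds (Zhang & Combes, 2021; Anonymous, 2027).

Anonymous (2027) proposed RC-TS as a remedy. Their Theorem 2 bounds its expected discovery time uniformly in the number of private target edges. It covers *path-traps*, in which there is one competitor and each target edge either cancels from the comparison or still has its prior. On a general graph, competitors sample parts of the target, and the outcomes determine when they stop doing so. The target then inherits a posterior built from selectively stopped data.

Two questions follow. *Does route calibration survive such competitors?* If not, *can another prior give length-uniform discovery and near-optimal regret on every graph, with independent samples?* We make three contributions.

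1. We exhibit a **freezing barrier**, in which competitors abandon each edge of the best route at its first failure. For every $\lambda$, RC-TS then has exponential expected discovery time and almost linear regret (Theorem 1).
2. We prove **length-uniform discovery on every graph**, with any number of competitors, for the prior $\mathrm{Beta}(1+A,-A)$ (Theorem 2). The bound is optimal up to logarithms (Proposition 1). The main tool is a guarantee on competitive scores that holds however the data were stopped (Lemma 1).
3. We prove **near-minimax cumulative regret** for the same prior (Theorem 3) and show how to remove all tuning (Corollary 1).

## 2 Related Work

**Routing and cascading feedback.** Kveton et al. (2015) introduced conjunctive cascading bandits. The triggering-probability analysis of Wang & Chen (2017) gives regret $O(\sqrt{HdT\log T})$. We reuse their telescoping inequality and their device of subtracting a threshold from each charge. Variance-aware confidence bounds reduce the dependence on $H$ to logarithmic factors (Liu et al., 2022; see Vial et al., 2022, for ranking). Sharon & Zhang (2026) analyze a UCB routing method, give an instance on which Beta TS fails empirically, and leave TS without a regret bound.

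**Exploration in combinatorial TS.** General regret bounds for independent Beta sampling contain terms exponential in action size (Wang & Chen, 2018; Perrault et al., 2020). Wang & Chen note that forced exploration tuned to the gap removes this term. Zhang & Combes (2024) obtain polynomial regret for linear rewards by inflating Gaussian variances. Jin et al. (2026) treat nonlinear rewards by coupling all samples through one seed. Our algorithm keeps the Bernoulli likelihood and independent samples, and forces no exploration.

**Optimistic priors and adaptive data.** Optimistic pseudo-observations and tilted posteriors appear in Tiapkin et al. (2022) and Zhang (2022). Our prior shifts an edge mean by about $A/n$ after $n$ observations. Bonuses of this form, which tolerate slight pessimism, appear in Simchi-Levi et al. (2022) and Lee & Oh (2025). Bounding the reciprocal of an optimism probability is due to Agrawal & Goyal (2013). Lemma 1 does this for a product of arbitrarily many samples with no loss in the number of factors. The freezing barrier is a case of the negative bias of adaptively collected data (Nie et al., 2018).

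## 3 Problem Formulation

Let $G=(V,E)$ be a directed graph with $d=|E|$ edges, possibly parallel. Let $\Pi$ be the set of simple paths from $v_s$ to $v_g$. Edge $e$ succeeds with probability $p_e=1-q_e\in(0,1)$, independently across edges and rounds.

**Reliability and regret.** Put $\mu(\pi)=\prod_{e\in\pi}p_e$ and $\mu^\star=\max_\pi\mu(\pi)$. If $\pi_t$ is the route selected in round $t$, the regret is $R(T)=\mathbb E\sum_{t\le T}(\mu^\star-\mu(\pi_t))$.

**Feedback models.** Semi-bandit feedback reveals all outcomes on $\pi_t$. Cascade feedback reveals them up to and including the first failure. *Every result below holds for both models.*

We give each edge an infinite i.i.d. *stream* of outcomes, and each observation reads the next entry. Given the history $\mathcal H_{t-1}$ and the current samples, the unread entries are independent with their original laws. Let $f_e(n)$ count the failures among the first $n$ entries, and let $N_{e,j}$ be the position of the $j$-th failure.

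**Component-wise TS.** In round $t$, edge $e$ has $S_{e,t}$ recorded successes and $F_{e,t}$ recorded failures. The learner draws independent samples $\tilde p_{e,t}=1-Q_{e,t}$ and maximizes $\tilde\mu_t(\pi)=\prod_{e\in\pi}\tilde p_{e,t}$, breaking ties arbitrarily. RC-TS draws $\tilde p_{e,t}\sim\mathrm{Beta}(1+S_{e,t},\lambda/H+F_{e,t})$.

**Discovery.** For a nonempty target family $\mathcal F\subsetneq\Pi$, let $\tau_{\mathcal F}=\inf\{t:\pi_t\in\mathcal F\}$. Let $E_0$ be the set of edges on at least one route outside $\mathcal F$, and put $d_0=|E_0|$. Target edges outside $E_0$ are *private*. Define
$$\nu=\max_{\sigma\in\mathcal F}\prod_{e\in\sigma\cap E_0}p_e .$$
The *margin* of $\mathcal F$ is $\nu-\max_{\pi\notin\mathcal F}\mu(\pi)$. It is at least the gap between the best target and the best competitor.

## 4 Freezing Barrier

**Definition 1 (Freezing trap).** The graph $G_m$ has main vertices $v_s,x,u_0,\dots,u_m,y,v_g$ and the following edges:

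- *Gates* $g_1=(v_s,u_0)$ and $g_2=(u_m,v_g)$, of reliability $9/10$.
- *Access edges* $a_1=(v_s,x)$ and $a_2=(y,v_g)$, of reliability $1/2$.
- *Chain edges* $c_i=(u_{i-1},u_i)$ for $1\le i\le m$, of reliability $1-1/(10m)$.
- *Connectors*, of reliability $1-\mathrm e^{-m}$. These are $(x,u_{i-1})$ and $(u_i,y)$ for $1\le i\le m$, together with three *bypasses*, from $x$ to $y$, from $u_0$ to $y$, and from $x$ to $u_m$. Each bypass consists of $m$ internally disjoint two-edge paths.

This graph is simple and acyclic. It has $9m+4$ edges, and its longest route has length $m+4$. The only route through both gates is $\pi^\star=(g_1,c_1,\dots,c_m,g_2)$, which has reliability at least $0.729$. Every other route has reliability at most $0.45$, so the gap exceeds $1/4$.

**Theorem 1 (Exponential delay of RC-TS).** For every $\lambda>0$ there are $c,C>0$ such that the following holds for all large $m$ and all $H\in[m+4,m^2]$. On $G_m$ with $\mathcal F=\{\pi^\star\}$, RC-TS satisfies
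$$\Pr(\tau_{\mathcal F}>\mathrm e^{cm})\ge \mathrm e^{-C\log^2m}.$$
Hence $\log\mathbb E[\tau_{\mathcal F}]=\Omega(m)$, and $R(T)\ge\frac T4\,\mathrm e^{-C\log^2m}$ for $T\le \mathrm e^{cm}$.

*Proof sketch.* After some early gate failures, the learner travels through $x$ and $y$. It uses each chain edge until that edge first fails, and then prefers a bypass. An edge frozen after $n$ observations has a sample with mean negative logarithm about $1/n$. Here $n/m$ is asymptotically exponential, and the reciprocal of an exponential variable has infinite mean. The chain's sampled product therefore concentrates far below its true reliability. Appendix A gives the full proof. □

Taking $m=\lceil c^{-1}\log T\rceil$ gives regret $T\exp(-O((\log\log T)^2))$ on $O(\log T)$ edges. So RC-TS satisfies no bound of the form $\mathrm{poly}(d)\,T^{1-\delta}$ with $\delta>0$.

## 5 Failure-Calibrated Thompson Sampling

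The optimism of RC-TS on an edge ends at the first failure. *Failure-Calibrated TS* (FC-TS) instead books the first $A$ failures of each edge as successes.

> **Algorithm 1 (FC-TS).** Input: an integer allowance $A\ge2$. In each round:
> 1. If $F_e\le A$, set $\tilde p_e=1$. Otherwise draw $\tilde p_e\sim\mathrm{Beta}(1+A+S_e,\,F_e-A)$, independently across edges.
> 2. Select a shortest path for the costs $-\log\tilde p_e$.
> 3. Add the observed outcomes to the counts $S_e$ and $F_e$.

This is TS with the improper prior density $p^A(1-p)^{-A-1}$, that is, $\mathrm{Beta}(1+A,-A)$. Precisely, if this density is restricted to $[0,1-\delta]$, its posteriors converge weakly to the laws in step 1 as $\delta\to0$.

**Calibration principle.** After $n$ observations, put $k=(f_e(n)-A)_+$. Then $Q_e$ is distributed as the $k$-th smallest of $n$ uniform variables, with $Q_e=0$ if $k=0$. Thus
$$\Pr(Q_e\le z)=\Pr(\mathrm{Bin}(n,z)\ge k),\qquad \mathbb E Q_e=\frac k{n+1}.\tag{1}$$
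Even if $n$ is chosen with knowledge of the whole stream, this posterior mean exceeds $q_e$ by at most $q_e/(A-1)$ in expectation (Lemma 3). Errors proportional to $q_e$ do not accumulate along a route. They reduce its mean score by at most $1/(A-1)$, whatever its length.

An expected discovery time also depends on rare streams for which the posterior is very pessimistic. The next lemma controls these. Write $\varphi(w)=w(1+\log w)$.

**Lemma 1 (Competitive scores under arbitrary stopping).** There is a universal constant $C_1$ with the following property. Let $P$ be any set of edges, $\nu=\prod_{e\in P}p_e$, $\Gamma\in(0,1]$, and $A\ge C_1\Gamma^{-1}\log(\mathrm e/\Gamma)$. There is a function $W\ge1$ of the streams, with $\mathbb E\varphi(W)\le2$, such that simultaneously for all observation counts $(n_e)_{e\in P}$,
$$\mathbb E_{\rm samples}\Big(\prod_{e\in P}\tilde p_e-\nu+\tfrac34\Gamma\Big)_+\ge\frac{\Gamma}{4W}.$$

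*Proof sketch.* Requiring a good sample from every pessimistic edge would cost a factor exponential in $|P|$. We instead sort the edges by their influence on the product. We require good samples only from pessimistic edges that are unusually dense near the top of this order. The remaining edges have little total influence, and dense patterns are few enough for a union bound. See Appendix B. □

**Theorem 2 (Length-uniform discovery on every graph).** Let $\mathcal F$ be any target family with margin at least $\Gamma>0$, in any graph. If $A\ge C_1\Gamma^{-1}\log(\mathrm e/\Gamma)$, then FC-TS satisfies
$$\mathbb E[\tau_{\mathcal F}]\le C_2\,d_0\left(\frac{A\log(\mathrm e/\Gamma)}{\Gamma}+\frac{\log(\mathrm e d_0/\Gamma)}{\Gamma^2}\right)$$
for a universal constant $C_2$.

*Proof sketch.* Lemma 1 keeps a target competitive, so a competitor can win only by being overestimated. We charge this overestimate to the first failed edge of the round. Each edge of $E_0$ can absorb only a limited total charge. See Appendix C. □

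The bound does not involve $H$, the number of private edges, or the number of routes. On $G_m$, a sufficiently large constant $A$ gives the separation
$$\mathbb E_{\text{RC-TS}}[\tau_{\mathcal F}]=\mathrm e^{\Omega(m)},\qquad \mathbb E_{\text{FC-TS}}[\tau_{\mathcal F}]=O(m\log m).$$

FC-TS also retains the earlier guarantee on path-traps, for every $A$ and without knowing $H$. There, private prefixes compete with one edge of reliability $p$, ahead of a common suffix. The prefixes score $1$, so a target wins once that edge has failed $A+1$ times. Hence $\mathbb E[\tau_{\mathcal F}]\le1+(A+1)/(1-p)$.

**Proposition 1 (Discovery lower bound).** For all large $h$ and all $\Gamma\in[\mathrm e^{-h/40},1/24]$, every algorithm has an instance and a target family with $d_0=2h$, margin at least $\Gamma$, and $\mathbb E[\tau_{\mathcal F}]=\Omega(d_0/\Gamma^2)$.

Thus Theorem 2, with the smallest admissible $A$, is optimal up to logarithmic factors. The same charging argument controls the rounds after discovery.

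**Theorem 3 (Cumulative regret on every graph).** For $T\ge2$ and $A=1+\lceil\sqrt{T/(d\log T)}\,\rceil$, FC-TS satisfies
$$R(T)\le20\sqrt{dT\log T}.$$
For sufficiently small $\delta=\delta(d,T)$, exact TS with the proper prior restricted to $[0,1-\delta]$ satisfies the same bound plus $1$.

A graph of $d\ge2$ parallel links is a Bernoulli bandit, on which every algorithm has worst-case regret $\Omega(\sqrt{dT})$ for $T\ge d$ (Auer et al., 2002). Theorem 3 is therefore within a factor $O(\sqrt{\log T})$ of optimal.

**Corollary 1 (No tuning).** Let $d_t$ be the number of distinct edges observed before round $t$, with $d_1=1$. Run FC-TS with allowance $A_t=8+\lceil\sqrt{t/(d_t\log \mathrm et)}\,\rceil$ in round $t$. For all $T\ge2$ and every family of margin at least $\Gamma>0$,
$$R(T)=O\big(\sqrt{dT\log T}\big),\qquad \mathbb E[\tau_{\mathcal F}]=O\Big(\frac{d_0\log(\mathrm ed_0/\Gamma)}{\Gamma^2}\Big),$$
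with universal constants.

## 6 Discussion and Conclusion

Calibrating a prior to route length protects unobserved edges, but leaves edges exposed when competitors stop sampling them after a failure. A failure allowance protects both kinds. It yields near-optimal discovery and regret with independent Beta samples and one shortest-path computation per round. The upper bounds use no graph structure, so they hold for every conjunctive combinatorial cascading bandit with independent items.

The results have limits. Logarithmic gaps to the lower bounds remain. A fixed allowance needs either a lower bound on the margin or the horizon, and Corollary 1 avoids this by changing the prior over time. Theorem 1 is asymptotic, and we show only that its trap has probability at least $\mathrm e^{-O(\log^2m)}$. We have not optimized constants or run experiments.

## A Proof of Theorem 1

Put $b=\lambda/H\in[\lambda/m^2,\lambda/m]$, so that $b\le1$ for large $m$. Set
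$$\ell=\lceil4000\log m\rceil,\qquad T_1=m^6,\qquad T_2=\lfloor \mathrm e^{cm}\rfloor,$$
where $c<1/2$ will be chosen small. With probability at least $1/2$, no connector fails in the first $T_2$ entries of its stream. Condition on this event, which leaves the other streams unaffected.

### A.1 Posterior estimates

A Beta law increases stochastically in its first parameter and decreases in its second. For an edge with counts $S,F$ and $n=S+F<t$, and for $z\in(0,1)$, this gives the following bounds.

- **(B1)** $\Pr(Q\le z)\ge z^{b+F}$, with equality if $S=0$.
- **(B2)** $\Pr(Q\le z)\le z^b\prod_{i\le S}(1+b/i)\le(\mathrm etz)^b$. To see this, set $F=0$ and bound $(1-u)^S$ by $1$ in the density of $Q$.
- **(B3)** If $F\ge1$, then $\tilde p$ is dominated by $\mathrm{Beta}(1+S,1)$. Hence $\Pr(Q\le z)\le tz$, and $\mathbb E\tilde p^{\,\theta}\le(1+\theta/(1+S))^{-1}$ for $\theta>0$.
- **(B4)** $\Pr(\tilde p<1/16)\ge b\,16^{-(S+1)}/(S+1)$, because the $\mathrm{Beta}(1+S,b)$ density is at least $bu^S$.
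- **(B5)** If $S\ge n/4$, Hoeffding's inequality gives $\Pr(\tilde p<1/16)\le\Pr(\mathrm{Bin}(n+1,1/16)\ge S+1)\le \mathrm e^{-n/15}$.

### A.2 An unlucky start

Call the gates and access edges *end edges*. Prescribe the pairs $(a_1,a_2)$, $(g_1,a_2)$ and $(a_1,g_2)$ for $\ell$ rounds each. In each of these rounds, require that:

- the prescribed end edges, and both edges of one bypass path joining them, sample at least $1/2$;
- the other two end edges sample below $1/16$;
- any gate on the selected route fails, and its other edges succeed.

The first two conditions force the selected route to use the prescribed pair. By (B1) and (B4), each round meets all three conditions with conditional probability $\mathrm e^{-O(\ell)}$. The whole start therefore has probability $\mathrm e^{-O(\log^2m)}$.

Afterwards each gate has counts $(S,F)=(0,\ell)$. Each access edge has at least $\ell$ successes and no failure. Each chain edge has at most $3\ell$ successes and no failure. Condition on any such history. It suffices to prove that $\tau_{\mathcal F}>T_2$ with probability $1-o(1)$, uniformly over these histories.

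### A.3 Exceptional events

Let $s_i$ be $3\ell$ plus the position of the first failure in the unread stream of $c_i$. The $s_i$ are i.i.d., and $s_i/m$ converges in law to $10Z$, where $Z$ is standard exponential. Put $\psi_\eta(w)=\min\{1,\log(1+\eta/w)\}$. Since $\mathbb E[1/Z]=\infty$, Fatou's lemma gives a constant $\eta>0$ with $\mathbb E\psi_\eta(10Z)>9\eta$. Fix this $\eta$.

For small enough $c=c(\lambda)$, each of the following events has probability $o(1)$. Rounds range over $(3\ell,T_2]$.

**(E1)** *The sum $\sum_i\log(1+\eta m/s_i)$ is less than $8\eta m$.* Apply Chebyshev's inequality to the bounded variables $\psi_\eta(s_i/m)$.

**(E2)** *An access edge ever has $S<n/4$.* This requires fewer than $n'/4$ successes in its first $n'$ new observations, for some $n'>3\ell$. The probability is at most $2\sum_{n'>3\ell}\mathrm e^{-n'/8}$.

**(E3)** *In some round, a bypass has no path with both $Q$-samples at most $\mathrm e^{-m}$, or an edge with a recorded failure has $Q\le2\mathrm e^{-m}$.* By (B1) and (B3), the probability is at most $3T_2(1-\mathrm e^{-2\lambda})^m+2dT_2^2\mathrm e^{-m}$.

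**(E4)** *An access edge with $S\ge n/4$ samples below $1/16$ while $t\le T_1$ or $n\ge m$; or a gate with counts $(0,\ell)$ samples at least $1/512$ while $t\le T_1$.* By (B5) and (B1), the probability is at most $2T_1\mathrm e^{-\ell/15}+2T_2\mathrm e^{-m/15}+2T_1\mathrm e^{-\ell/512}$.

**(E5)** *In some round, every chain edge has a recorded failure, $\sum_i\log(1+\eta m/(1+S_{c_i}))\ge8\eta m$, and $\prod_i\tilde p_{c_i}\ge1/512$.* By Markov's inequality and (B3) with $\theta=\eta m$, the probability is at most $T_2\,512^{\eta m}\mathrm e^{-8\eta m}\le T_2\mathrm e^{-\eta m}$.

**(E6)** *No gate is selected in $(3\ell,T_1]$, yet after round $T_1$ some chain edge has no recorded failure or some access edge has fewer than $m$ observations.*

To bound (E6), define $z$ by $(\mathrm eT_1z)^b=1/(2d)$. Then $(z/3)^b\ge1/(4d)$ for large $m$. Suppose $c_i$ has no recorded failure in a round $t\le T_1$. By (B1) and (B2), with conditional probability at least $\frac12(4d)^{-3}$, the edges $(x,u_{i-1}),c_i,(u_i,y)$ all have $Q\le z/3$ and every other edge has $Q>z$. These three edges then form the unique best path from $x$ to $y$.

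Independently, $a_1$ succeeds and $c_i$ fails with probability $1/(20m)$. So the round has conditional probability $\Omega(m^{-4})$ of either selecting a gate or recording a failure of $c_i$. The chain part of (E6) thus has probability at most $m\,\mathrm e^{-\Omega(m^2)}$.

Each round also has conditional probability at least $0.45$ of either selecting a gate or observing both access edges. Azuma's inequality bounds the remaining part of (E6).

### A.4 Conclusion

Suppose none of (E1)–(E6) occurs. In each round of $(3\ell,T_1]$, some route through $a_1$, a bypass and $a_2$ has score at least $(1-2\mathrm e^{-m})/256>1/512$. By induction, no gate is selected in these rounds. So after round $T_1$, every chain edge has failed and both access edges have $n\ge m$. The score bound for the bypass route therefore persists through round $T_2$.

Now consider any route other than $\pi^\star$ that contains a chain edge with a recorded failure. Its part between the end edges scores below $1-2\mathrm e^{-m}$. Some bypass path joins the same end edges and scores at least $1-2\mathrm e^{-m}$, so the route is not selected.

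Before discovery, then, no $c_i$ is observed after its first failure, and $1+S_{c_i}\le s_i$. Since (E1) and (E5) do not occur, $\pi^\star$ scores below $1/512$ whenever $T_1<t\le\min\{\tau_{\mathcal F},T_2\}$. Hence $\tau_{\mathcal F}>T_2$. The regret bound follows because every other route has gap at least $1/4$. □

## B Competitive Scores and Proof of Lemma 1

### B.1 Product inequalities

If the attempt in round $t$ fails and $e$ is its first failed edge, put $U_t=(1-Q_{e,t}/q_e)_+$. If it succeeds, put $U_t=0$. The first failed edge is observed under both feedback models.

**Lemma 2.** (a) Let $\nu=\prod_{e\in P}p_e$ and $\omega_e=\nu q_e/p_e$ for $e\in P$. Then $\sum_{e\in P}\omega_e\le1$, and for all $z_e\in[0,1]$,
$$\prod_{e\in P}(1-z_e)\ge\nu-\sum_{e\in P}\omega_e\,(z_e/q_e-1)_+ .$$
(b) $\tilde\mu_t(\pi_t)-\mu(\pi_t)\le\mathbb E[U_t\mid\mathcal H_{t-1},(Q_{e,t})_e,\pi_t]$.

*Proof.* (a) The weight $\omega_e$ is the probability that $e$ is the only failed edge of $P$, so the weights sum to at most $1$. Put $x_e=(z_e-q_e)_+/p_e\in[0,1]$. Then $1-z_e\ge p_e(1-x_e)$, and $\prod(1-x_e)\ge1-\sum x_e$.

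(b) Index the edges of $\pi_t$ in order. Raise each sample to $\max\{\tilde p_i,p_i\}\le1$ and telescope:
$$\tilde\mu_t(\pi_t)-\mu(\pi_t)\le\sum_i\Big(q_i\prod_{j<i}p_j\Big)(1-Q_i/q_i)_+ .$$
The coefficient in parentheses is the probability that edge $i$ fails first. □

### B.2 A single edge

Drop the edge index. Put $k(n)=(f(n)-A)_+$ and $r(n)=k(n)/(qn)$, with $r(0)=0$, and let $r^*=\sup_nr(n)$. By (1), the posterior mean of $Q$ after $n$ observations is at most $q\,r(n)$.

**Lemma 3.** (a) For real $A>0$ and $x\ge1$, $\Pr(r^*>x)\le x^{-A}$.

(b) Let $A\ge2$ be an integer, $0<\varepsilon\le1/8$, and $q'=(1+\varepsilon)q$. When $r(n)\ge1+2\varepsilon$, put $w(n)=1/\Pr(\mathrm{Bin}(n,q')\ge k(n))$, the reciprocal of the posterior probability that $Q\le q'$. For $x\ge1+2\varepsilon$,
$$\mathbb E\sup_{n:\,r(n)\ge x}\varphi(w(n))\le\delta(x):=C_3A\varepsilon^{-6}x^{1-A},$$
where $C_3$ is universal and an empty supremum is $0$.

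*Proof.* (a) The process $x^{f(n)}\mathrm e^{-(x-1)qn}$ is a nonnegative supermartingale starting at $1$. If $r(n)\ge x$, its logarithm is at least
$$A\log x+k(n)(\log x-1+1/x)\ge A\log x .$$
The maximal inequality for nonnegative supermartingales gives the claim.

(b) Among all $n$ with $k(n)=k\ge1$, the first, $n=N_{k+A}$, maximizes both $r$ and $w$. We may therefore bound the supremum by a sum over $k$ of the values at $N_{k+A}$. Writing $\beta_{n,q}$ for the binomial mass function,
$$\Pr(N_{k+A}=n)=\frac{k+A}n\,\beta_{n,q}(k+A).$$
Fix $n\ge k+A$ with $r:=k/(qn)\ge x$. Then $nq'<k<n$, and we have three estimates.

- For $i\ge k$, consecutive masses have ratio $\frac{(n-i)q}{(i+1)(1-q)}\le1/r$. Hence $\beta_{n,q}(k+A)\le r^{-A}\beta_{n,q}(k)$.
- Since $n-k\le n(1-q')$,
$$\frac{\beta_{n,q}(k)}{\beta_{n,q'}(k)}\le(1+\varepsilon)^{-k}\mathrm e^{\varepsilon qn}\le\exp\Big(-\frac{k\varepsilon}{1+\varepsilon}+\frac{k\varepsilon}{1+2\varepsilon}\Big)\le \mathrm e^{-k\varepsilon^2/2}.$$
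- For the same reason, $1/w\ge\beta_{n,q'}(k)\ge(nq'/k)^k\mathrm e^{-nq'}\ge(\mathrm er)^{-k}$. Hence $1+\log w\le2kr$.

The pair $(k,n)$ thus contributes at most $2k(k+A)\mathrm e^{-k\varepsilon^2/2}\,r^{1-A}/n$ to the expectation. There are at most $k/(qx)$ eligible values of $n$, and each satisfies $r^{1-A}/n=(q/k)r^{2-A}\le(q/k)x^{2-A}$. The total is at most
$$x^{1-A}\sum_{k\ge1}2k(k+A)\mathrm e^{-k\varepsilon^2/2}=O(A\varepsilon^{-6}x^{1-A}).\qquad\square$$

### B.3 Proof of Lemma 1

Put $\varepsilon=\Gamma/8$. Number the edges of $P$ so that $\omega_1\ge\omega_2\ge\cdots$, and set $\omega_i=0$ for $i>|P|$. This order is deterministic. Let $x_1=1+2\varepsilon$, let $x_l=l$ for $l\ge2$, and let $L_l=\lceil l^3/\varepsilon\rceil$.

**Choosing edges to repair.** Fix the streams and a count vector. Say that edge $e$ has *level* $l$ if $x_l\le r_e(n_e)<x_{l+1}$. Such an edge has $r_e(n_e)-1\le l$. Edges with $r_e(n_e)<x_1$ have no level.

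List the level-$l$ edges as $i_1<i_2<\cdots$. Let $h$ be the largest index with $i_h\le hL_l$, or $0$ if there is none. Call the edges of $B_l=\{i_1,\dots,i_h\}$ *repaired*. Then
$$B_l\subseteq\{1,\dots,|B_l|L_l\}.\tag{2}$$
For $s>h$ we have $i_s>sL_l$. Since the weights are nonincreasing, the unrepaired level-$l$ edges have total weight at most $\sum_{s\ge1}\omega_{sL_l}\le1/L_l$.

Define $W$ as the supremum, over all count vectors, of $\prod_{e\text{ repaired}}w_e(n_e)$.

**Score after repair.** With posterior probability at least $1/W$, every repaired edge has $Q_e\le(1+\varepsilon)q_e$. Conditional on this event, the samples remain independent. Repaired edges and edges with no level then have mean at most $(1+2\varepsilon)q_e$. By Lemma 2(a), applied to the conditional means, the product has conditional mean at least
$$\nu-2\varepsilon-\sum_{l\ge1}l/L_l\ge\nu-4\varepsilon=\nu-\Gamma/2 .$$
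Jensen's inequality now gives the bound $\Gamma/(4W)$.

**Cost of repair.** Let $\Psi_{e,l}=\sup_{n:\,r_e(n)\ge x_l}\varphi(w_e(n))$. The function $\varphi$ is increasing and submultiplicative on $[1,\infty)$, so
$$\varphi(W)\le\sum_{(B_l)}\prod_l\prod_{e\in B_l}\Psi_{e,l}.$$
The sum runs over all sequences of pairwise disjoint subsets of $P$ satisfying (2). Within each term the factors belong to different edges, so they are independent. At most $\binom{hL_l}{h}\le(\mathrm eL_l)^h$ sets of size $h$ satisfy (2). With $\gamma_l=\mathrm eL_l\,\delta(x_l)$, Lemma 3(b) gives
$$\mathbb E\varphi(W)\le\prod_{l\ge1}\sum_{h\ge0}\gamma_l^h,\qquad \sum_{l\ge1}\gamma_l=O(A\varepsilon^{-7})\Big[(1+2\varepsilon)^{1-A}+\sum_{l\ge2}l^{4-A}\Big].$$
For $A\ge6$, the bracket is $O(\mathrm e^{-\varepsilon A})$. If $C_1$ is large enough, then $\sum_l\gamma_l\le1/2$ for every $A\ge C_1\Gamma^{-1}\log(\mathrm e/\Gamma)$. Hence $\mathbb E\varphi(W)\le\prod_l(1-\gamma_l)^{-1}\le2$. □

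## C Discovery-Time and Regret Analysis

### C.1 The overestimation budget

**Lemma 4.** Let $E_0$ be a fixed set of $d_0$ edges, $T\ge2$, and $\varepsilon\in(0,1]$. With probability at least $1-2/T^2$,
$$\sum_{t\le T:\ \pi_t\subseteq E_0}(U_t-\varepsilon)_+\le B(T,\varepsilon):=d_0(A+1)\log\frac2\varepsilon+\frac{16d_0\log(d_0T^3)}\varepsilon .$$

*Proof.* Put $\Lambda=\log(d_0T^3)$ and let $u\in(0,1)$. By (1) and the binomial Chernoff bound, a posterior sample satisfies
$$\Pr\big((n+1)Q<(1-u)k\big)\le\big((1-u)\mathrm e^u\big)^k\le \mathrm e^{-ku^2/2}.$$
Next, $N_j$ is a sum of $j$ independent geometric variables, so $\mathbb E\mathrm e^{\theta qN_j}\le(1-\theta)^{-j}$ for $\theta\in(0,1)$. Taking $\theta=u$ gives
$$\Pr\Big(\frac j{qN_j}<1-u\Big)\le\exp\Big(-j\Big[\frac u{1-u}+\log(1-u)\Big]\Big)\le \mathrm e^{-ju^2/2}.$$
By a union bound, with probability at least $1-2/T^2$, every $e\in E_0$ satisfies
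$$(n+1)Q_{e,t}\ge k-\sqrt{2k\Lambda}\quad(t\le T),\qquad \frac j{q_eN_{e,j}}\ge1-\sqrt{2\Lambda/j}\quad(j\le T),$$
where $n$ and $k$ are the values for $e$ in round $t$.

Suppose $e$ fails first in round $t$, and this is its $j$-th recorded failure. Then $n+1=N_{e,j}$ and $k=(j-1-A)_+$. Write $Q_{e,t}/q_e$ as the product of $(n+1)Q_{e,t}/j$ and $j/(q_eN_{e,j})$. The inequality $(1-ab)_+\le(1-a)_++(1-b)_+$, valid for $a,b\ge0$, yields
$$U_t\le\min\Big\{1,\frac{A+1}j\Big\}+\sqrt{\frac{8\Lambda}j}.\tag{3}$$
Each pair $(e,j)$ occurs at most once. Subtract $\varepsilon/2$ from each term of (3), take positive parts, and bound the sums over $j$ by integrals over $(0,\infty)$. The two integrals equal $(A+1)\log(2/\varepsilon)$ and $16\Lambda/\varepsilon$. Summing over $E_0$ proves the lemma. □

### C.2 Proof of Theorem 2

Let $\sigma\in\mathcal F$ attain $\nu$, and take $W$ from Lemma 1 with $P=\sigma\cap E_0$. Define
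$$X_t=\big(\tilde\mu_t(\sigma)-\nu+\tfrac34\Gamma\big)_+,\qquad \xi_t=\mathbf 1\{\pi_t\in\mathcal F\}+\mathbf 1\{\pi_t\notin\mathcal F\}(U_t-\Gamma/4)_+ .$$
Both lie in $[0,1]$.

If $\pi_t\notin\mathcal F$, then $\tilde\mu_t(\pi_t)\ge\tilde\mu_t(\sigma)$ and $\mu(\pi_t)\le\nu-\Gamma$. By Lemma 2(b) and Jensen's inequality, the mean of $\xi_t$ given the history, samples and route is then at least $X_t$. If $\pi_t\in\mathcal F$, then $\xi_t=1\ge X_t$.

For $t\le\tau_{\mathcal F}$, the private edges of $\sigma$ are unobserved and sample $1$. Lemma 1 therefore gives
$$\mathbb E[\xi_t\mid\mathcal H_{t-1}]\ge\mathbb E[X_t\mid\mathcal H_{t-1}]\ge\frac\Gamma{4W}\qquad(t\le\tau_{\mathcal F}).\tag{4}$$
This holds pathwise, because Lemma 1 covers all count vectors at once.

Since $\mathrm e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_{t\le T}(\frac12\mathbb E[\xi_t\mid\mathcal H_{t-1}]-\xi_t)$ is a supermartingale. So with probability at least $1-1/T^2$,
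$$\sum_{t\le T}\mathbb E[\xi_t\mid\mathcal H_{t-1}]\le2\sum_{t\le T}\xi_t+4\log T .$$
Combine this with Lemma 4. Outside an event of probability $3/T^2$, the inequality $\tau_{\mathcal F}>T$ implies
$$\sum_{t\le T}\mathbb E[X_t\mid\mathcal H_{t-1}]\le2B(T,\Gamma/4)+4\log T.\tag{5}$$
Together, (4) and (5) give $T\le W(a+b\log T)$, where
$$a=O\Big(\frac{d_0A\log(\mathrm e/\Gamma)}\Gamma+\frac{d_0\log d_0}{\Gamma^2}\Big),\qquad 2\le b=O(d_0/\Gamma^2).$$
Using $\log T\le T/(2Wb)+\log(2Wb)$, we obtain $T\le2\varphi(W)(a+b\log2b)$. Thus for $T\ge2$,
$$\Pr(\tau_{\mathcal F}>T)\le3/T^2+\Pr\big(2\varphi(W)(a+b\log2b)\ge T\big).$$
Summing over $T$ and using $\mathbb E\varphi(W)\le2$ gives $\mathbb E[\tau_{\mathcal F}]\le4+4(a+b\log2b)$. □

### C.3 Proof of Theorem 3

Let $\pi^\star$ be optimal, and take the weights $\omega_e$ for $P=\pi^\star$. Independence of the samples and Lemma 2(a) give
$$\mathbb E[\tilde\mu_t(\pi_t)\mid\mathcal H_{t-1}]\ge\mathbb E[\tilde\mu_t(\pi^\star)\mid\mathcal H_{t-1}]\ge\mu^\star-\sum_{e\in\pi^\star}\omega_e(r_e^*-1)_+ .\tag{6}$$
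By Lemma 3(a), $\mathbb E(r_e^*-1)_+\le1/(A-1)$. Lemma 2(b) and Lemma 4 with $E_0=E$ now give, for every $\varepsilon\in(0,1]$,
$$R(T)\le\frac T{A-1}+\varepsilon T+B(T,\varepsilon)+\frac2T.\tag{7}$$
Put $\kappa=\sqrt{dT\log T}\ge1$ and $\varepsilon=8\kappa/T$. If $\varepsilon>1$, then $R(T)\le T\le8\kappa$. Otherwise $d\le T$, $2/\varepsilon\le T$, and $d\log T\le\kappa/8$, so
$$B(T,\varepsilon)\le(3d\log T+\kappa)+8\kappa\le10\kappa .$$
The other three terms of (7) are at most $\kappa$, $8\kappa$ and $\kappa$. Hence $R(T)\le20\kappa$.

Under the restricted prior, each posterior of $Q$ is stochastically larger, so Lemma 4 still holds. Only finitely many count pairs can occur by round $T$. For small $\delta$, weak convergence puts all their posterior means within $1/(dT)$ of those in (1). Then (6) loses at most $1/T$ per round. □

### C.4 Proof of Corollary 1

**Budget.** The allowance $A_t$ is determined by the history, so (3) holds with $A_t$ in place of $A$. Order the edges of $E_0$ by the time of their first observation. When the $i$-th edge records its $j$-th failure with $j\ge2$, we have $d_t\ge i$, and so $A_t+1\le10+\sqrt{T/(i\log \mathrm eT)}$. For $j=1$, the minimum in (3) equals $1$ for any allowance. Hence Lemma 4 and (5) hold with $d_0(A+1)$ replaced by $10d_0+2\sqrt{d_0T/\log \mathrm eT}$.

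**Regret.** Apply Lemma 3(a) with the deterministic lower bound $8+\sqrt{t/(d\log \mathrm et)}$ on $A_t$. The first term of (7) becomes at most $2\sqrt{dT\log \mathrm eT}$. The same choice of $\varepsilon$ gives the stated regret.

**Discovery.** For $T/2\le t\le\min\{T,\tau_{\mathcal F}\}$, we have $A_t\ge\alpha:=8+\sqrt{T/(2d_0\log \mathrm eT)}$. Define $r_e^*$ with allowance $\alpha$, take $P$ as in C.2, and put $D=\sum_{e\in P}\omega_e(r_e^*-1)_+$. By Lemma 3(a),
$$\mathbb E(r_e^*-1)_+^4\le\int_0^\infty4u^3(1+u)^{-\alpha}\,du\le(5/\alpha)^4 .$$
Minkowski's and Markov's inequalities give $\Pr(D>\Gamma/2)\le(10/(\alpha\Gamma))^4$.

If $D\le\Gamma/2$, Lemma 2(a) and Jensen's inequality give $\mathbb E[X_t\mid\mathcal H_{t-1}]\ge\Gamma/4$ in these rounds. On $\{\tau_{\mathcal F}>T\}$, inequality (5) then implies $T\Gamma/8\le2B(T,\Gamma/4)+4\log T$. This is false for $T\ge T_0:=Cd_0\Gamma^{-2}\log(\mathrm ed_0/\Gamma)$ when $C$ is large. Therefore, for $T\ge T_0$,
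$$\Pr(\tau_{\mathcal F}>T)\le\frac3{T^2}+O\Big(\frac{d_0^2\log^2T}{\Gamma^4T^2}\Big).$$
Summing over $T$ gives $\mathbb E[\tau_{\mathcal F}]=O(T_0)$. □

### C.5 Proof of Proposition 1

Put $\eta=12\Gamma\le1/2$. Take $h$ stages in series, each with two parallel links. A uniformly random $\theta\in\{1,2\}^h$ marks one link in each stage. Marked links fail with probability $(1-\eta)/(4h)$, and unmarked links with probability $(1+\eta)/(4h)$. Let $\mathcal F_\theta$ consist of the routes with more than $3h/4$ marked links.

No edge is private, so $d_0=2h$. We have $\mu^\star\ge3/4$, and every competitor has reliability at most $\mu^\star(1-\eta/(2h))^{h/4}\le\mu^\star \mathrm e^{-\eta/8}$. The margin is therefore at least $\eta/12=\Gamma$.

Let $T=\lfloor h/(16\eta^2)\rfloor$, which is at most $\mathrm e^{h/16}$ for large $h$. Let $\mathbb P$ be the joint law of $\theta$ and the first $T$ rounds. Let $\mathbb P_0$ be the corresponding law when every link fails with probability $1/(4h)$.

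Under $\mathbb P_0$, the selected routes are independent of $\theta$. Hoeffding's inequality gives $\mathbb P_0(\tau_{\mathcal F_\theta}\le T)\le T\mathrm e^{-h/8}\le \mathrm e^{-h/16}$. Each observation contributes relative entropy at most $\eta^2/(3h)$, and there are at most $hT$ observations. Hence $\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\le h/48$. By the data-processing inequality,
$$\mathbb P(\tau_{\mathcal F_\theta}\le T)\le\frac{h/48+\log2}{h/16}\le\frac12$$
for large $h$. Some $\theta$ therefore has $\mathbb E[\tau_{\mathcal F_\theta}]\ge T/2=\Omega(d_0/\Gamma^2)$. □
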